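# ARITHMETIC SETS THE PRICE OF COMMON NOISE: LIMITS OF MOBILE SOUND-FIELD ESTIMATION WITH PLANAR ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rigid array translating through a room that it covers estimates $K$ room modes with risk of order $K/T$, provided its microphones have independent noise. We determine how far this extends to noise shared by all microphones. We treat horizontal, non-collinear arrays in convex polygonal prisms, and score the field up to its mean at each height. The answer depends on $r$, the rational rank of the differences between microphone positions, minus two. Under unbounded common noise, the constant in front of $1/T$ has order at least $\exp(cK^{1/3})$, $K^{4/3-\varepsilon}$, $K\log K$ and $K$ for $r=0$, $1$, $2$ and $r\ge3$, for every trajectory and estimator. Arrays whose differences span a number field attain the last three bounds, the one for $r=1$ up to a factor $K^{\varepsilon}$, in rooms with long walls matching the edges of the array. They also attain the last two away from the walls of a large rectangular room. In these settings six microphones are necessary and sufficient for order $K$. A uniform circular array of $n$ microphones has an at least exponential constant for $n=3,4,6$, order $K\log K$ for $n=5,8,10,12$, and order $K$ for every other $n\ge3$.

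## 1 INTRODUCTION

Microphones on one moving frame can share a disturbance, such as vibration or electrical pickup. Subtracting channels removes it and seems to cost one microphone out of $m$. For a square grid the true cost is exponential. It becomes a constant factor once the microphones are displaced in the right way.

Our starting point is *Motion Closes the Rank Gap* (Anonymous, 2027). Under independent noise, that paper shows that $T$ times the Bayes risk of a moving array converges to a trace. It also shows that the trace is $O(K)$ when the array's translates cover the room, because a contraction factor then stays away from one. It leaves the noise of a moving array and optimality over trajectories open.

Under common noise, coverage is no longer enough. Channel differences compare the field only between points that differ by integer combinations of the offsets. Those points form an electrical network, whose dimension is the number of rationally independent offsets less the two directions confined by the walls. The error is a resistance to infinity in that network, and Pólya's theorem suggests that it is finite from dimension three on. This paper proves the following.

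- A lower bound for every non-collinear horizontal array, every trajectory and every level of common noise (Theorem 1).
- Matching upper bounds for arrays built from number fields, under either of two conditions on the room (Theorem 2). They classify circular arrays and give the least number of microphones (Corollaries 1–3).
- Under the first room condition, the exact constant per mode as an average effective resistance (Theorem 3).
- A proof that no such array keeps a uniform contraction bound under unbounded common noise, even when its trace stays $O(K)$ (Proposition 2).

## 2 Related work

**Moving arrays.** Unnikrishnan & Vetterli (2013) study mobile sampling of bandlimited fields. The modal model, the placement domain and the trace formula used here come from Anonymous (2027), as does the use of a Minkowski summand to describe suitable rooms. Applied to common noise, its argument loses a factor proportional to the noise variance. We show that this loss is real for its grid and avoidable for other arrays.

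**Estimation from differences.** Barooah & Hespanha (2007; 2008) identify the error of estimation from relative measurements with effective resistance, and derive linear, logarithmic and bounded growth in one, two and three dimensions. Abbe et al. (2017) find the same threshold for real-valued synchronization on grids. There the graph is given, and a planar lattice loses a logarithm. Here the unknown is a finite sum of Neumann modes, the design is free, and a planar array can generate a network of any dimension.

**Small divisors.** Diophantine conditions govern periodic boxcar deconvolution, with one channel (Johnstone & Raimondo, 2004) and with several (De Canditiis & Pensky, 2006; Pensky & Sapatinas, 2011). Our sums over small divisors are of that kind, and Lemma 5 is the norm argument of Perron (1921). Combining shifts to remove periodic blind spots is also established in shearing interferometry (Elster & Weingärtner, 1999). What is new here is the passage to a room with walls, the lower bound over all trajectories, and the resulting classification. The walls change the answer. For $r=1$ the periodic estimate gives $K^{5/3}$, whereas the true exponent is $4/3$.

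**Limits of traces.** Our networks are cut-and-project sets in the sense of Meyer (1972). Theorem 3 uses the approach to Szegő limits through almost commuting projections (Arveson, 1994).

## 3 Setup

The room is $\Omega=P\times[0,H]$, with $P$ a convex polygon. The field lies in the span of the $K\asymp\omega^3$ Neumann modes with eigenvalue at most $\omega^2$, and its coefficients have prior $\mathcal N(0,\tau^2I)$. The array is horizontal, with non-collinear offsets $L=\{p_1,\dots,p_m\}\subset\mathbb R^2$ and convex hull $Q$. It translates in $D\times[0,H]$, where $D=\{x:x+Q\subset P\}$ has nonempty interior.

Each snapshot adds independent $\mathcal N(0,\sigma^2)$ noise to each microphone, and one further independent $\mathcal N(0,\nu\sigma^2)$ variable to all of them. The source model is $\nu=0$. The value $\nu=\infty$ means that only differences between channels are usable. The noise precision is $\sigma^{-2}$ times the form

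$$w_\nu(v)=\min_{b\in\mathbb R}\Big\{\sum_i(v_i-b)^2+\frac{b^2}{\nu}\Big\}=\frac1m\sum_{i<j}(v_i-v_j)^2+\frac{m\,\bar v^2}{1+m\nu},\tag{1}$$

where $\bar v$ is the mean of the $v_i$.

Fix a convex scoring region $S\subset P$ with nonempty interior. The loss of an error field $e$ is

$$\mathrm{loss}(e)=\int_{S\times[0,H]}|e(y,z)-e_S(z)|^2\,dy\,dz,$$

where $e_S(z)$ is the mean over $S$ at height $z$. The mean is removed because a horizontal array cannot tell a function of height from common noise. For $S=P$ this is the squared coefficient error without the $O(K^{1/3})$ purely vertical modes.

A *design* is a probability measure $\rho$ on $D\times[0,H]$, and $\mu$ is the uniform design. The information form and the risk constant are

$$\mathcal E_\rho(f)=\int w_\nu\big((f(x+p_i,z))_{i\le m}\big)\,d\rho(x,z),\qquad \mathcal R(\rho)=\lim_{t\downarrow0}\operatorname{tr}\big((\mathcal E_\rho+tI)^{-1}\,\mathrm{loss}\big),$$

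with quadratic forms read as matrices in the modal basis.

**Proposition 1 (Meaning of the constant).** *Every trajectory, adaptive or not, and every estimator satisfy $\liminf_T T\,\mathbb E\,\mathrm{loss}\ge\sigma^2\inf_\rho\mathcal R(\rho)$. Under stationary reflected Brownian motion sampled at a fixed spacing, the posterior mean satisfies $T\,\mathbb E\,\mathrm{loss}\to\sigma^2\mathcal R(\mu)$.*

Let $\Gamma$ be the additive group generated by $L-L$. The **excess rank** of the array is

$$r=\operatorname{rank}\Gamma-2,\qquad 0\le r\le m-3.$$

Constants $c,C>0$ may depend on $P,H,S,L$ and $\varepsilon$, but never on $K$, $\nu$ or the design.

## 4 How common noise raises the constant

**Theorem 1 (Lower bound for every design).** *For every $\varepsilon>0$, all large $K$, all $\nu\in[0,\infty]$ and all designs $\rho$,*

$$\mathcal R(\rho)\ \ge\ cK\cdot\begin{cases}\min\{1+\nu,\ \exp(cK^{1/3})\},&r=0,\\ \min\{\sqrt{1+\nu},\ K^{1/3-\varepsilon}\},&r=1,\\ \log(2+\min\{\nu,K\}),&r=2,\\ 1,&r\ge3.\end{cases}$$

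The design may depend on $K$ and $\nu$. The hard fields are sums of narrow bumps placed along a coset of $\Gamma$, with slowly varying heights. Averaging over the coset removes the dependence on the design. For $r=1$ such a chain can run for about $K^{1/3}$ steps before a bump meets a wall, which explains the exponent.

The coverage theorem of Anonymous (2027) bounds the smallest eigenvalue of the information form below, uniformly in $K$. That conclusion has no extension to $\nu=\infty$.

**Proposition 2 (No uniform contraction).** *For $\nu=\infty$, $S=P$ and every array as above, $\sup_\rho\inf\{\mathcal E_\rho(f):\mathrm{loss}(f)=1\}\to0$ as $K\to\infty$.*

## 5 Optimal arrays from number fields

The upper bounds need space for the array to move. We use either of two settings.

- **(A) Whole room.** $S=P=P_0+22Q$ for a compact convex $P_0$. That is, each edge of $Q$ is matched by a wall with the same outward normal and at least 22 times its length.
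- **(B) Interior of a box.** $P$ is a rectangle with sides at least $16\operatorname{diam}L$, and $S$ is at distance at least $6\operatorname{diam}L$ from $\partial P$. The array need not cover the room.

Identify $\mathbb R^2$ with $\mathbb C$. Call the array *algebraic* if, after a rotation and a scaling, the rational span of $L-L$ is a number field. Its degree is then $r+2$.

**Theorem 2 (Matching upper bounds).** *Assume (A) or (B), and let $\varepsilon>0$. For all large $K$ and all $\nu\in[0,\infty]$, every array has $\mathcal R(\mu)\le CK(1+\nu)$. An algebraic array has*

$$\mathcal R(\mu)\ \le\ CK\cdot\begin{cases}\min\{\sqrt{1+\nu},\ K^{1/3+\varepsilon}\},&r=1,\text{ in setting (A)},\\ \log(2+\min\{\nu,K\}),&r=2,\\ 1,&r\ge3.\end{cases}$$

*The bound $CK$ also holds when $L$ is obtained from any given non-collinear array by adding three microphones, for Lebesgue-almost every choice of their positions.*

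The three corollaries take $\nu=\infty$ and assume (A) or (B). Their lower bounds hold for every design, and their upper bounds hold for the uniform one.

**Corollary 1 (Six microphones).** *Every non-collinear array with $m\le5$ has $\mathcal R\ge cK\log K$. Almost every array with $m\ge6$ has $\mathcal R\asymp K$. So does $\{0,1,\beta,\beta^2,\beta^3,\beta^4\}$ with $\beta=2^{1/5}e^{2\pi i/5}$.*

*Proof.* If $m\le5$ then $r\le2$. The second claim follows from Theorem 2 and Fubini's theorem. The example spans a quintic field. □

**Corollary 2 (Circular arrays).** *For $n\ge3$ equally spaced microphones on a circle, the constant is as follows.*

| $n$ | risk constant |
|---|---|
| $3,4,6$ | at least $\exp(cK^{1/3})$ |
| $5,8,10,12$ | $\asymp K\log K$ |
| all others | $\asymp K$ |

*Proof.* The differences span the $n$th cyclotomic field. Its degree is $2$ in the first row, $4$ in the second, and at least $6$ in the third. □

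**Corollary 3 (Repairing the grid).** *The $4\times4$ grid of spacing $s$ has $\mathcal R\ge\exp(cK^{1/3})$. Displace its four inner microphones by $ts2^{1/3}$, $ts2^{2/3}$, $its2^{1/3}$ and $its2^{2/3}$, for any rational $0<t<1/4$. The placement domain is unchanged, and $\mathcal R\asymp K$.*

*Proof.* The grid has $r=0$. The displaced array spans $s\,\mathbb Q(i,2^{1/3})$, so $r=4$. □

The constant per mode can be identified. For $y\in P$, build a network on $(y+\Gamma)\cap P$. For each $x\in D$ with $x+L\subset y+\Gamma$, add a hub, joined to each $x+p_i$ by a unit resistor and to ground by a resistor $\nu$. Let $\mathrm{Res}_\nu(y)$ be the effective resistance from $y$ to ground, with infinity also grounded.

**Theorem 3 (Resistance identity).** *Assume (A). If $\nu<\infty$, or if $\nu=\infty$ and the array is algebraic with $r\ge3$, then*

$$\lim_{K\to\infty}\frac{\mathcal R(\mu)}{K}=\frac{H|D|}{|P|}\int_P\mathrm{Res}_\nu(y)\,dy<\infty.$$

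At $\nu=0$ every hub is grounded, so $\mathrm{Res}_0=1/\kappa$, where $\kappa$ is the coverage count of Anonymous (2027). Effective conductance is therefore what replaces coverage under common noise.

## 6 Discussion

The $O(K)$ trace bound can survive unlimited common noise, while the uniform contraction bound behind it cannot. In setting (A) with finite $\nu$, the unscored vertical modes add $O((1+\nu)K^{1/3})$, because the room is covered and $w_\nu(v)\ge|v|^2/(1+m\nu)$. The repaired grid thus keeps the full coefficient error at order $K$ for $\nu\le K^{2/3}$. The original grid pays $K(1+\nu)$ over that range.

The results take $T\to\infty$ first and concern wavelengths much shorter than the microphone spacing. Their constants depend on the array and must deteriorate as $t\to0$ in Corollary 3, so nothing is claimed at small $K$. The constants in (A) and (B) are not optimized, and (A) asks for longer walls than the source's certificate. For $r=1$ a factor $K^{\varepsilon}$ remains, and for $r=0$ the bounds match only when $\nu\le\exp(cK^{1/3})$. Rotating arrays, and disturbances that reach the microphones with unequal gains, are not treated.

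## A Proofs for Sections 3 and 4

### A.1 Traces and slicing

For nonnegative quadratic forms $E,q$ on a finite-dimensional space, put $\mathrm{Tr}_E(q)=\lim_{t\downarrow0}\operatorname{tr}((E+tI)^{-1}q)$. This is monotone and additive in $q$, and $\mathrm{Tr}_E(E)$ is at most the dimension. For a linear functional $\ell$,

$$\mathrm{Tr}_E(\ell^2)=\sup_f\{2\ell(f)-E(f)\}=\sup_f\frac{\ell(f)^2}{E(f)},\tag{2}$$

with $0/0=0$.

*Proof of Proposition 1.* The posterior is Gaussian even for adaptive trajectories (Anonymous, 2027, Lemma 3). Let $\rho_T$ be the empirical design. Then $T/\sigma^2$ times the posterior variance of $\ell$ equals

$$\sup_f\Big\{2\ell(f)-\mathcal E_{\rho_T}(f)-\frac{\sigma^2\|f\|^2}{\tau^2T}\Big\}.$$

Choose a subsequence that attains the lower limit of the risk and along which $\mathbb E\rho_T$ converges weakly to some $\rho$. Fix $f$, take expectations and the limit, and then maximize over $f$. The loss is a finite sum of squares $\ell^2$, so (2) gives the lower bound $\sigma^2\mathcal R(\rho)$.

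For stationary reflected Brownian motion, $\rho=\mu$. A null vector of $\mathcal E_\mu$ is null at every placement, so the null space splits off under the isotropic prior. If $\mathcal R(\mu)<\infty$, the loss vanishes on it. On the complement, the proofs of Proposition 4 and Theorem 4 of Anonymous (2027) give the matching upper bound, since they need only a bounded snapshot information matrix with invertible mean. □

Let $V_\omega$ be the span of the Neumann modes $(\lambda_l,\varphi_l)$ of the polygon $P$ with $\lambda_l\le\omega^2$. Let $\Pi$ project onto it. Weyl's law gives $N=\dim V_\omega\sim|P|\omega^2/4\pi$. For a probability measure $\rho'$ on $D$, define

$$E(f)=\int w_\nu\big((f(x+p_i))_i\big)\,d\rho'(x),\qquad \mathcal R_2(\omega)=\mathrm{Tr}_E\big(\|f-f_S\|_{L^2(S)}^2\big)\ \text{ on }V_\omega.$$

By (2), $\mathcal R_2$ is nondecreasing in $\omega$.

**Lemma 1 (Slicing).** *Let $\rho'$ be the horizontal marginal of $\rho$, and let $\omega_j^2=\omega^2-(j\pi/H)^2$ for $0\le j\le\omega H/\pi$. Then $\mathcal R(\rho)\ge\frac H2\sum_j\mathcal R_2(\omega_j)$. For $\rho=\mu$, $\mathcal R(\mu)=H\sum_j\mathcal R_2(\omega_j)$.*

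*Proof.* Write $f=\sum_jf_j(y)h_j(z)$, with $h_j$ the normalized cosines and $f_j\in V_{\omega_j}$. The loss is the sum of the planar losses of the $f_j$. Since $h_j^2\le2/H$, we have $\mathcal E_\rho(f_jh_j)\le\frac2HE(f_j)$. Testing (2) on these products gives the inequality. For the uniform design, $\mathcal E_\mu(f)=H^{-1}\sum_jE(f_j)$. □

There are $O(\omega)$ slices, and at least $c\omega$ of them have $\omega_j\ge\omega/2$. It therefore suffices to prove Theorems 1 and 2 for $\mathcal R_2$, with the leading factor $K$ replaced by $\omega^2$.

### A.2 Bumps away from the walls

Two standard facts are used. The Neumann heat-kernel bound (Bass & Hsu, 1991) gives

$$\sum_{\lambda_l\le t^2}\varphi_l(y)^2\le C(1+t)^2.\tag{3}$$

Also, convolving an indicator function with $J$ mollifiers of width $c/J$ gives a smooth function whose derivatives of order $i\le J$ are bounded by $(CJ)^i$. We call it a *cutoff of order $J$*.

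Let $\psi\in C_c^\infty(-1,1)$ be real and even. Let $\eta$ be the planar convolution kernel with Fourier multiplier $\psi(|\xi|)$, and set $\eta_\omega(x)=\omega^2\eta(\omega x)$. Put

$$\Psi_y=\sum_l\psi(\sqrt{\lambda_l}/\omega)\varphi_l(y)\varphi_l\in V_\omega.$$

**Lemma 2.** *If $y\in P$ and $\operatorname{dist}(y,\partial P)\ge\omega^{\varepsilon-1}$, then $\sup_{x\in P}|\Psi_y(x)-\eta_\omega(x-y)|=O(\omega^{-\infty})$, uniformly in $y$.*

*Proof.* We follow Cheeger et al. (1982). Write $\psi(s/\omega)=\frac1{2\pi}\int\hat\psi(t)\cos(ts/\omega)\,dt$. Split the integral smoothly into parts supported in $|t|\le\omega^\varepsilon/2$ and $|t|\ge\omega^\varepsilon/4$. In the first part a wave from $y$ has not reached a wall, so the Neumann and free kernels agree. The second part is a multiplier of size $O(\omega^{-\infty})(1+s)^{-3}$. Its kernel is $O(\omega^{-\infty})$ in the plane, and also on $P$ by (3). □

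### A.3 Theorem 1 for $r=0$

Here $\Gamma$ is a lattice. Choose a small square $Z\subset S$ whose concentric double misses $\partial P+\Gamma$ and injects into $\mathbb R^2/\Gamma$. Let $\chi$ be a cutoff of order $2J$, equal to one on $Z$ and supported in the double. Let $t_i$ run over the nonconstant sines and cosines with period cell $Z$ and degree at most $J$, orthonormal in $L^2(Z)$. There are at least $J^2$ of them, and they are uniformly bounded.

Let $u_i$ be the $\Gamma$-periodization of $\chi t_i$, restricted to $P$. It vanishes near $\partial P$, and Leibniz's rule gives $\|(\nabla^2)^Ju_i\|\le(C_1J)^{2J}$. Take $J=\lfloor\omega/(eC_1)\rfloor$. Cauchy–Schwarz and (3) give, for large $\omega$,

$$\|u_i-\Pi u_i\|_\infty\le C\omega^{1-2J}(C_1J)^{2J}\le e^{-c\omega}.$$

At every placement, $u_i$ has the same bounded value at all microphones. Hence $E(\Pi u_i)\le C((1+\nu)^{-1}+e^{-2c\omega})$ for every design.

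Put $\ell_i(f)=\int_Zft_i$. Then $\ell_i(\Pi u_i)\ge1/2$. The $t_i$ have mean zero, so Bessel's inequality gives $\sum_i\ell_i(f)^2\le\|f-f_S\|_{L^2(S)}^2$. By (2), $\mathcal R_2\ge c\omega^2\min\{1+\nu,e^{c\omega}\}$. □

### A.4 Theorem 1 for $r\ge1$

**Averaging.** Choose a $\mathbb Z$-basis $v_1,v_2,\alpha_1,\dots,\alpha_r$ of $\Gamma$ with $v_1,v_2$ not parallel. Put $\Lambda=\mathbb Zv_1+\mathbb Zv_2$ and $\mathbb T=\mathbb R^2/\Lambda$, and let $T_j$ be translation by $\alpha_j$ on $L^2(\mathbb T)$. Every difference of offsets is an integer combination of the basis. By (1), every smooth $\Lambda$-periodic $u$ and every design therefore satisfy

$$\int_{\mathbb T}E\big(u(\cdot-y)\big)\,dy\le C\,\mathcal D(u),\qquad \mathcal D(u)=\sum_j\|T_ju-u\|^2+\frac{\|u\|^2}{1+\nu}.\tag{4}$$

**The test field.** We may assume $\varepsilon<1/4$. Put $M=\min\{\sqrt{1+\nu},\,\omega^{(1-2\varepsilon)/r}\}$, and define

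$$G=\sum_{t=1,2,4,\ldots\le M}t^2\prod_{j=1}^r\Big|\frac1t\sum_{i=0}^{t-1}T_j^i\Big|^4=\sum_{n\in\mathbb Z^r}g_nT_1^{n_1}\cdots T_r^{n_r}.$$

The $g_n$ are nonnegative, vanish for $|n|_\infty\ge2M$, and sum to at most $2M^2$. The constant coefficient of each fourth power is the squared norm of a probability vector on fewer than $2t$ points. Thus

$$g_0\ge c\sum_{t=1,2,4,\ldots\le M}t^{2-r}.\tag{5}$$

On a character where $\max_j|T_j-1|=d$, the symbol of $G$ is at most

$$\sum_tt^2\min\{1,16(td)^{-4}\}\le C\min\{M^2,d^{-2}\}.$$

Since $M^2\le1+\nu$, this gives $\mathcal D(Gb)\le C\langle b,Gb\rangle$ for all $b$.

Take $\psi(|\cdot|)$ to be the self-convolution of a real radial bump, normalized so that $\psi(0)=1$. Then $\eta\ge0$ and $\int\eta=1$. Let $b$ be the periodization of $\eta_\omega$, and put $u=Gb$ and $\Xi=\langle b,u\rangle$. By positivity,

$$\Xi\ge g_0\|b\|^2\ge cg_0\omega^2,\qquad\mathcal D(u)\le C\,\Xi.\tag{6}$$

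**Avoiding the walls.** Fix a small closed square $Z$ in the interior of $S$ that injects into $\mathbb T$. Let $Y$ consist of those $y\in Z$ for which every point of $y+\sum_jn_j\alpha_j+\Lambda$, for every $|n|_\infty<2M$, is at distance at least $\omega^{\varepsilon-1}$ from $\partial P$. Then $|Z\setminus Y|\le CM^r\omega^{\varepsilon-1}\to0$.

For $y\in Y$, the function $u(\cdot-y)$ is a weighted sum of translates of $\eta_\omega$ centered at those points. Replace each translate centered in $P$ by the corresponding $\Psi$, and drop the others. Lemma 2 and the rapid decay of $\eta$ give $f_y\in V_\omega$ with $\sup_P|f_y-u(\cdot-y)|=O(\omega^{-\infty})$. By (4) and (6), $\int_YE(f_y)\,dy\le C\,\Xi$.

**Conclusion.** Put $\ell_y(f)=\int_S\eta_\omega(x-y)(f(x)-f_S)\,dx$. Young's inequality gives $\int\ell_y(f)^2dy\le\|f-f_S\|_{L^2(S)}^2$. The mean of $f_y$ over $S$ is $O(M^2)=o(\omega^2)$, so $\ell_y(f_y)=\Xi-o(\omega^2)\ge\Xi/2$. For a small constant $a>0$, (2) now gives

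$$\mathcal R_2\ge\int_Y\big(2a\,\ell_y(f_y)-a^2E(f_y)\big)\,dy\ge c\,\Xi\ge cg_0\omega^2.$$

By (5), $g_0$ is at least $cM$ for $r=1$, $c(1+\log M)$ for $r=2$, and $c$ for $r\ge3$. □

### A.5 Proposition 2

Fix $\varepsilon>0$. By Dirichlet's approximation theorem, there are arbitrarily large $\xi\in\mathbb R^2$ with every $\xi\cdot(p_i-p_j)$ within $\varepsilon$ of an integer. For large such $\xi$, the field $\cos(2\pi\xi\cdot y)$ has loss at least $|\Omega|/4$. It also has $w_\infty\le C\varepsilon^2$ at every placement.

Finite sums of Neumann modes are dense in $C(P)$, because the heat semigroup is strongly continuous there and its expansions converge uniformly. A uniform approximant within $\varepsilon$ keeps both bounds, up to constants independent of $\varepsilon$, for all designs at once. Let $\varepsilon\to0$. □

## B Proofs for Section 5

Throughout this appendix the design is uniform. Translate $L$ so that the centroid of $Q$ is the origin, and put $\tilde Q=Q-Q$. Then $-Q\subset2Q$, so $Q\subset\tilde Q\subset3Q$.

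In setting (A), put $U=P_0+2\tilde Q$. In setting (B), let $U$ be the rectangle of points at distance at least $6\operatorname{diam}L$ from $\partial P$, and enlarge $S$ to $U$, which only increases the loss. In both settings $U$ is convex, contains a translate of $2\tilde Q$, and satisfies $U+5\tilde Q\subset D$.

### B.1 From the room to a torus

Choose non-parallel $v_1,v_2\in L-L$. Put $\Lambda=\mathbb Zv_1+\mathbb Zv_2$ and $\mathbb T=\mathbb R^2/\Lambda$, and let $\Lambda^*$ be the dual lattice. Given $\alpha_1,\alpha_2,\ldots\in\Gamma$, finitely many, put

$$\delta(k)=\max_j\operatorname{dist}(k\cdot\alpha_j,\mathbb Z),\qquad k\in\Lambda^*.$$

A cell of $\Lambda$ fits in $\tilde Q$. Mollifying its indicator gives a smooth $\chi\ge0$, supported in the interior of $U$, whose $\Lambda$-translates sum to one. In (A) we fix one such $\chi$. In (B) we take a cutoff of order $\lceil\omega\rceil$. Define

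$$F=\sum_{\lambda\in\Lambda}(\chi f)(\cdot+\lambda)=\sum_{k\in\Lambda^*}\hat F(k)e^{2\pi ik\cdot y}.$$

**Lemma 3 (Periodization).** *For all $f\in L^2(P)$,*

$$\|f-F\|_{L^2(S)}^2+\sum_k\Big(\delta(k)^2+\frac1{1+\nu}\Big)|\hat F(k)|^2\le CE(f).\tag{7}$$

*Proof.* We first show that each $\gamma\in\Gamma$ satisfies

$$\int_{U\cap(U-\gamma)}|f(y+\gamma)-f(y)|^2dy\le C_\gamma E(f).\tag{8}$$

Steinitz's lemma says that vectors in the unit ball of a planar norm, with sum zero, can be ordered so that all partial sums have norm at most two (Grinberg & Sevast'yanov, 1980). Write $\gamma$ as a sum of $n$ elements of $L-L$. Subtracting $\gamma/n$ from each gives vectors in $2\tilde Q$ with sum zero. In the resulting order, the path from $y$ to $y+\gamma$ stays in $[y,y+\gamma]+4\tilde Q\subset U+4\tilde Q$. A step from $y'$ to $y'+p_j-p_i$ is then a channel difference at the placement $y'-p_i\in U+5\tilde Q\subset D$. Summing the steps proves (8).

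For $y\in U$ we have

$$F(y+\gamma)-f(y)=\sum_\lambda\chi(y+\gamma+\lambda)\big(f(y+\gamma+\lambda)-f(y)\big),$$

and only finitely many $\lambda$ contribute. Since $U$ contains a cell, (8) gives

$$\|F-f\|_{L^2(U)}^2\le CE(f),\qquad\|F(\cdot+\gamma)-F\|_{L^2(\mathbb T)}^2\le C_\gamma E(f).\tag{9}$$

Parseval's identity with $\gamma=\alpha_j$ bounds the $\delta(k)^2$ terms. Also $w_\nu(v)\ge|v|^2/(1+m\nu)$, so $\|F\|^2\le C\|f\|_{L^2(U)}^2\le C(1+\nu)E(f)$ for finite $\nu$. This finishes (B).

In (A) it remains to pass from $U$ to $P$. By the Shapley–Folkman lemma (Starr, 1969), every point of $22Q$ is a sum of twenty elements of $L$ and one point of $2Q$. Write

$$y=y_0+z+(\text{twenty offsets}),\qquad 0=z_0+(\text{twenty offsets}),$$

with $y_0\in P_0$ and $z,z_0\in2Q$. Replace the first list of offsets by the second, one at a time. Each replacement is a channel difference at a placement in $P_0+21Q\subset D$, so in particular the room is covered. The path ends at $y+\gamma=y_0+z-z_0\in U$.

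Only finitely many lists occur. On the set of $y$ that use a given list, write

$$f(y)-F(y)=[f(y)-f(y+\gamma)]+(f-F)(y+\gamma)+[F(y+\gamma)-F(y)].$$

The first bracket is a sum of twenty channel differences, and (9) bounds the rest. □

**Lemma 4 (Frequency cutoff).** *There is a constant $A$ such that, for all $\omega\ge1$ and $f\in V_\omega$,*

$$\|f-f_S\|_{L^2(S)}^2\le CE(f)+C\sum_{0<|k|\le A\omega}|\hat F(k)|^2.\tag{10}$$

*Proof.* The left side is at most $\|f-\hat F(0)\|^2_{L^2(S)}$, so (7) gives (10) with the sum over all $k\ne0$. We show that the terms with $|k|>A\omega$ can be absorbed into the left side. Adding a constant to $f$ does not change them, so we may assume $f_S=0$.

In (A), $\|\nabla F\|\le C\omega\|f\|_{L^2(P)}$, so the tail is at most $CA^{-2}\|f\|_{L^2(S)}^2$.

In (B), the modes are products of cosines, so derivatives of $f$ of order $i$ have norm at most $\omega^i\|f\|_{L^2(P)}$. Differentiating $F$ exactly $J=\lceil\omega\rceil$ times bounds the tail by $(C/A)^{2J}\|f\|_{L^2(P)}^2$. A trigonometric polynomial of degree $n$ has $L^2$ norm at most $e^{C(n+1)}$ times its norm on a fixed interval (Nazarov, 1993). Applying this in each variable gives $\|f\|_{L^2(P)}\le e^{C\omega}\|f\|_{L^2(S)}$.

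In both cases a large $A$ suffices. □

Apply $\mathrm{Tr}_E$ to (10), and use (2) and (7) for the real and imaginary parts of each $\hat F(k)$. This gives

$$\mathcal R_2(\omega)\le C\omega^2+C\sum_{0<|k|\le A\omega}\frac1{\delta(k)^2+(1+\nu)^{-1}}.\tag{11}$$

The bound $C\omega^2(1+\nu)$ for every array follows at once.

### B.2 Counting small divisors

For an algebraic array with $r\ge1$, choose the $\alpha_j$ so that $(\gamma_i)=(v_1,v_2,\alpha_1,\dots,\alpha_r)$ is a rational basis of the span of $L-L$. After rotating and scaling, this span is a number field $\mathbb F$.

**Lemma 5.** *For $k\ne0$, $\delta(k)\ge c|k|^{-2/r}$. Consequently, for all $W,t>0$,*

$$\#\{0<|k|\le W:\delta(k)\le t\}\le CW^2t^r.\tag{12}$$

*Proof.* Let $n_i$ be an integer nearest to $k\cdot\gamma_i=\operatorname{Re}(\bar k\gamma_i)$. Define $\beta\in\mathbb F$ by $\operatorname{Tr}_{\mathbb F/\mathbb Q}(\beta\gamma_i)=n_i$. It is nonzero because $(n_1,n_2)\ne0$. It is an integer combination of a fixed dual basis, so its norm has absolute value at least $c$.

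Let $\iota_1,\dots,\iota_{r+2}$ be the embeddings of $\mathbb F$ in $\mathbb C$, with $\iota_1$ the identity and $\iota_2$ complex conjugation. For every $i$,

$$(\beta-\bar k/2)\gamma_i+(\bar\beta-k/2)\bar\gamma_i+\sum_{l\ge3}\iota_l(\beta)\iota_l(\gamma_i)=O(\delta(k)).$$

The matrix $(\iota_l(\gamma_i))$ is invertible. Hence $|\beta|\le C|k|$, and $|\iota_l(\beta)|\le C\delta(k)$ for $l\ge3$. Multiplying gives $c\le C|k|^2\delta(k)^r$.

Applied to differences, this shows that the points $(k\cdot\alpha_j)_j\in(\mathbb R/\mathbb Z)^r$ with $|k|\le W$ are $cW^{-2/r}$-separated. They include the origin. The count in (12) is zero when $t$ is below the separation, and a packing bound gives it otherwise. □

By (12), the sum in (11) is at most

$$C\omega^2\sum_{\substack{t\text{ dyadic}\\ c\omega^{-2/r}\le t\le1}}\frac{t^r}{t^2+(1+\nu)^{-1}}.$$

This proves Theorem 2 for algebraic arrays with $r\ge2$. For $r=1$ it gives $C\omega^2\min\{\sqrt{1+\nu},\omega^2\}$, which Section B.3 improves.

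**Almost every array.** Take $v_1,v_2$ from the given array, and let $\alpha_1,\alpha_2,\alpha_3$ be the new positions relative to one old microphone. Only their classes in $\mathbb T$ enter $\delta$, so take these independent and uniform. The variables $X_k=\delta(k)^{-2}$, $k\ne0$, satisfy $\mathbb P(X_k>t)\le8t^{-3/2}$. Moreover $X_k$ and $X_{k'}$ are independent unless $k$ and $k'$ are parallel.

For $|k|\le W$, truncate $X_k$ at $W^{3/2}$. This changes some term with probability $O(W^{-1/4})$. The truncated terms have bounded means and second moments $O(W^{3/4})$. There are $O(W^3)$ parallel pairs, so their sum has variance $O(W^{15/4})$. By Chebyshev's inequality it exceeds $CW^2$ with probability $O(W^{-1/4})$. Borel–Cantelli along dyadic $W$ gives $\sum_{0<|k|\le W}X_k=O(W^2)$ almost surely, and (11) finishes the proof. □

### B.3 The walls when $r=1$

Assume (A). We prove $\mathcal R_2\le C\omega^{3+8\varepsilon}$ for $0<\varepsilon<1$ and large $\omega$. Since $w_\nu\ge w_\infty$, we may take $\nu=\infty$. Constants then affect neither $E$ nor the loss, so we may take $f$ of mean zero. Write $e=E(f)^{1/2}$. By (7), (10) and Lemma 5, $\|f\|\le C\omega^2e$.

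**A boundary estimate.** Choose $v_1,v_2$ to be adjacent edge vectors of $Q$. For $i\in\{1,2\}$, take a wall parallel to $v_i$, with unit normal $n_i$, and a segment $[y_0,y_0+v_i]$ in its relative interior. Let $O\subset P$ be a thin rectangle on this segment, away from the other walls.

Even reflection and interior elliptic regularity give, for each fixed $J$,

$$\|f\|_{H^{2J}(O)}+\|F\|_{H^{2J}(\mathbb T)}\le C_J\omega^{2J}\|f\|\le C_J\omega^{2J+2}e.\tag{13}$$

Interpolating with $\|f-F\|_{L^2(O)}\le Ce$, for large $J$, gives $\|f-F\|_{H^2(O)}\le C\omega^{2+\varepsilon}e$. The normal derivative of $f$ vanishes on the wall. By the trace theorem, the normal derivative of $F$ has $L^2$ norm at most $C\omega^{2+\varepsilon}e$ on the segment. The segment is a full period of $F$, so taking one Fourier coefficient gives, for every $k$,

$$\Big|\sum_{k'\in k+\mathbb Zk^0}(k'\cdot n_i)\,e^{2\pi ik'\cdot y_0}\hat F(k')\Big|\le C\omega^{2+\varepsilon}e.\tag{14}$$

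Here $k^0$ is the dual basis vector orthogonal to $v_i$.

**Isolating one term.** Put $W=\omega^{1+\varepsilon}$. By (13) with $J$ large, the terms of (14) with $|k'|>W$ contribute $O(e)$. The number $k^0\cdot\alpha_1$ is algebraic, and it is irrational by Lemma 5. Roth's theorem (Roth, 1955) gives $\delta(jk^0)\ge c|j|^{-1-\varepsilon}$ for $j\neq0$. For the remaining terms, the points $k'\cdot\alpha_1\in\mathbb R/\mathbb Z$ are therefore $s$-separated, where $s=cW^{-1-\varepsilon}$.

Suppose $0<|k|\le A\omega$ and $\delta(k)<s/2$. The other remaining $k'$ then have $\delta(k')\ge s/2$ and $\sum\delta(k')^{-2}\le Cs^{-2}$. By Cauchy–Schwarz and (7), they contribute at most $CWs^{-1}e\le C\omega^{2+4\varepsilon}e$ to (14). Using both walls, we obtain

$$|\hat F(k)|^2\le C\omega^{4+8\varepsilon}|k|^{-2}E(f).$$

By (12) on dyadic annuli, the sum of $|k|^{-2}$ over these $k$ is at most $Cs\log\omega\le C/\omega$. They thus contribute $O(\omega^{3+8\varepsilon})$ to $\mathrm{Tr}_E$ of (10). By (7) and (12), the frequencies with $\delta(k)\ge s/2$ contribute $O(\omega^2/s)=O(\omega^{3+3\varepsilon})$. Renaming $\varepsilon$ completes the proof of Theorem 2. □

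### B.4 The resistance identity

Define $\mathcal H$ on $L^2(P)$ by $\langle f,\mathcal Hf\rangle=|D|E(f)$. It belongs to the algebra of finite sums

$$(Xf)(y)=\sum_{\gamma\in\Gamma}a_\gamma(y)f(y+\gamma),$$

where $a_\gamma$ is bounded and vanishes unless $y,y+\gamma\in P$. We claim that every such $X$ satisfies

$$\|[\Pi,X]\|_{\mathrm{HS}}^2=o(N),\qquad\frac1N\operatorname{tr}(\Pi X\Pi)\to\frac1{|P|}\int_Pa_0.\tag{15}$$

Take $0\le\psi\le1$ with $\psi=1$ on $[-1+\theta,1-\theta]$. Let $\mathcal K$ have kernel $\eta_\omega(x-y)$ on $P\times P$. Weyl's law and Lemma 2 give $\|\Pi-\mathcal K\|_{\mathrm{HS}}^2\le C\theta N+o(N)$. Here the rows within $\omega^{-1/2}$ of a wall contribute $O(\omega^{3/2})$ by (3).

Convolution commutes with translations. Its commutator with multiplication by $a_\gamma$ has squared Hilbert–Schmidt norm

$$\int\eta_\omega(w)^2\,\|a_\gamma(\cdot+w)-a_\gamma\|_2^2\,dw=o(\omega^2).$$

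The decay of $\eta$ also gives $\operatorname{tr}(\mathcal KX\mathcal K)=\omega^2\|\eta\|_2^2\int a_0+o(\omega^2)$, and $\|\eta\|_2^2=1/4\pi+O(\theta)$. Letting $\omega\to\infty$ and then $\theta\to0$ proves (15).

The formula for $\mathcal H$ also defines an operator $\mathcal H_y$ on $\ell^2((y+\Gamma)\cap P)$, with spectrum in $[0,m]$. By (1), its quadratic form is the energy of the network, minimized over the hub voltages. The coefficient $a_0(y)$ of $\mathcal H^j$ is the diagonal entry $\mathcal H_y^j(y,y)$. By (15), $N^{-1}\operatorname{tr}(\Pi\mathcal H\Pi)^j$ converges to the mean of this entry. Polynomial approximation then gives, for each $t>0$,

$$\frac1N\operatorname{tr}_{V_\omega}(\Pi\mathcal H\Pi+t)^{-1}\to\frac1{|P|}\int_P(\mathcal H_y+t)^{-1}(y,y)\,dy.\tag{16}$$

As $t\downarrow0$, the integrand increases to $\sup_\phi\{2\phi(y)-\langle\phi,\mathcal H_y\phi\rangle\}$ over finitely supported $\phi$. By Dirichlet's principle this is $\mathrm{Res}_\nu(y)$.

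It remains to exchange the limits in $t$ and $\omega$. For $\nu<\infty$, coverage gives $\mathcal H\succeq(1+m\nu)^{-1}I$. The limit in $t$ is then uniform, and omitting the constant mode changes the trace by $O(1)$.

For $\nu=\infty$, constants lie in the kernel of $\mathcal H$. Let $e_1\le e_2\le\cdots$ be the eigenvalues of $\Pi\mathcal H\Pi$ on the mean-zero part of $V_\omega$. For $0<d\le1$, impose $\hat F(k)=0$ whenever $0<|k|\le A\omega$ and $\delta(k)\le d$. By (12), these are at most $CNd^r$ linear conditions. Under them, (7) and (10) give $\|f\|^2\le Cd^{-2}E(f)$. The min–max principle yields $e_j\ge c(j/N)^{2/r}$. Since $r\ge3$,

$$\frac1N\sum_j\Big(\frac1{e_j}-\frac1{e_j+t}\Big)\le\frac{t^{1/4}}N\sum_je_j^{-5/4}\le Ct^{1/4},$$

so the limit in $t$ is again uniform.

In both cases (16) gives $\mathcal R_2(\omega)/N\to\frac{|D|}{|P|}\int_P\mathrm{Res}_\nu<\infty$. The dimensions of the slices sum to $K$, so Lemma 1 gives Theorem 3. □
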